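# Optimal Non-private and Locally Private Uniformity Testing for Ranking Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rankings of $m$ items are needed to distinguish the uniform distribution from a Mallows model with unknown central ranking. Our bounds are tight in the number of items, the spread parameter and the error probability $\delta$, which settles the lower bound question of Busa-Fekete, Fotakis and Zampetakis. At total variation distance $\epsilon\le 1/3$, the answer is $\Theta((\sqrt{m\ln(1/\delta)}+\ln(1/\delta))/\epsilon^2)$. We also find the exact limiting minimax power for every sample size $n\ge2$, and show that Friedman's test attains it. Under $\epsilon_0$-local differential privacy (LDP), we again obtain matching bounds. For constant $\delta$, the sample complexity is $\Theta(m/(\epsilon\epsilon_0)^2)$ with public randomness and $\Theta(\epsilon_0^{-2}\min\{m^{3/2}/\epsilon^2,\ m^{4/3}/\epsilon^{8/3}\})$ without it. The earlier bounds grow as $m^{5/2}$ and $m^{9/2}$.

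## 1 Introduction

A first question about a collection of rankings is whether it shows any common preference. With unrestricted alternatives, this requires a sample of order $\sqrt{m!}$. Busa-Fekete, Fotakis and Zampetakis [10] therefore took the alternative to be a Mallows model. In this model the probability of a ranking decays as $\phi^d$ in its Kendall distance $d$ from an unknown central ranking.

Write $\beta=\ln(1/\phi)$ and $\mu=\min\{\beta m,1\}$. The main theorem of [10] states that $O(\mu^{-2}\sqrt{\ln(1/\delta)/m})$ samples suffice. That paper also gives private tests, and leaves lower bounds as an open problem. Our results are the following.

- We find the exact limiting minimax power for every $n\ge2$. In particular, the threshold for two samples is at $\beta\asymp m^{-5/4}$, with an explicit constant (Subsection 4.1).
- We determine the sample complexity up to absolute constants for all $m$, all $\beta$ and all $\delta\le1/3$ (Subsection 4.2).
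- We do the same under LDP with public randomness. For constant $\delta$ this saves a factor $m^{3/2}$ over [10], and sequential interaction gives no further gain (Section 5).
- We do the same under LDP with private randomness only. Here the optimal rate has two regimes, and for constant $\epsilon$ and $\delta$ it grows as $m^{4/3}$ (Section 5).

The table compares the bounds for constant $\delta$, expressed in total variation distance by Lemma 1.

| Setting | Upper bound of [10] | This paper (tight) |
|---|---|---|
| Non-private | $\sqrt m/\epsilon^2$ | $\sqrt m/\epsilon^2$, with exact leading constant |
| LDP, public randomness | $m^{5/2}/(\epsilon\epsilon_0)^2$ | $m/(\epsilon\epsilon_0)^2$ |
| LDP, private randomness | $m^{9/2}/(\epsilon\epsilon_0)^2$ | $\epsilon_0^{-2}\min\{m^{3/2}/\epsilon^2,\ m^{4/3}/\epsilon^{8/3}\}$ |

## 2 Related Work

The closest work is [10]. For $\ln(1/\delta)\le m$, the order of our non-private upper bound is the one stated in its Theorem 5, rounded up. The lower bound, the remaining range of $\delta$ and the exact constant are new.

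Two points in [10] need correction. First, it treats $\mu$ as a constant when $\epsilon$ is fixed, which leads to the reported rate $O(m^{-1/2})$. In fact $\mu\asymp\epsilon/\sqrt m$. Second, its analysis takes comparisons of disjoint pairs to be independent, which fails for interleaved pairs. With central ranking $1234$ and $\phi\to0$, each of the pairs $\{1,3\}$ and $\{2,4\}$ is inverted with probability $\Theta(\phi^2)$, but both are inverted with probability $\Theta(\phi^3)$. We therefore prove all upper bounds that we use.

Busa-Fekete et al. [9] give sample-optimal tests of the spread parameter when the central ranking is known, and treat an unknown central ranking asymptotically. Rastogi et al. [19] study two-sample problems for ranked data. Kunisky, Spielman and Yu [17] study detection of a ranking planted in a tournament with independent comparisons.

Uniformity testing on an unstructured domain of size $d$ takes $\Theta(\sqrt d/\epsilon^2)$ samples [18]. Under LDP, the dependence on $d$ becomes $d$ with public randomness and $d^{3/2}$ without it [1, 3]. Sequential interaction does not improve on $d$ [2, 4, 6].

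We use several known techniques: the product form of the Mallows model [12], Ingster's second moment method [15], and the split-sample test for a mean (see [11]). Publicly choosing a random statistic follows [1], and adapting the prior to the mechanisms follows [3]. Our prior must be supported on permutations. We build it using the Gram–Schmidt walk [5], applied to augmented vectors as in [14].

## 3 The Mallows Model, Testing and Local Privacy

**The Mallows Model.** A ranking $\pi\in\mathbb S_m$, with $m\ge2$, gives item $i$ the position $\pi(i)$. Let $d_K$ count discordant pairs. The Mallows model is $P_{\beta,\sigma}(\pi)\propto e^{-\beta d_K(\pi,\sigma)}$, and $U$ is the uniform distribution. We use the centered scores
$$r_i(\pi)=m+1-2\pi(i),\qquad x(\pi)=\sqrt{\tfrac{3}{m(m+1)}}\;r(\pi),$$
for which $\|x(\pi)\|^2=m-1$.

**Testing.** For $\beta>0$, a *$(\beta,\delta)$-test* accepts $U$ and rejects every $P_{\beta',\sigma}$ with $\beta'\ge\beta$ and $\sigma\in\mathbb S_m$, each with probability at least $1-\delta$. Throughout, $0<\delta\le1/3$ and
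$$L=\ln(1/\delta),\qquad \mu=\min\{\beta m,1\},\qquad t=m\min\{\beta,1\},\qquad D=m\ln(1+t^2).$$
The letters $c,C$ denote positive absolute constants. We write $\Phi$ for the standard normal distribution function and $q_\alpha=\Phi^{-1}(1-\alpha)$.

The distance $d_{\rm TV}(P_{\beta,\sigma},U)$ is continuous and strictly increasing in $\beta$. Let $\beta_\epsilon$ be the value at which it equals $\epsilon$. The power of a test is continuous in $\beta'$, so the $(\epsilon,\delta)$-testers of [10] are exactly the $(\beta_\epsilon,\delta)$-tests. The following conversion is proved in Appendix A.

**Lemma 1.** *For $0<\epsilon\le1/3$, $\beta_\epsilon=\Theta(\epsilon m^{-3/2})$. For fixed $\epsilon\in(0,1)$ and $m\to\infty$, $\beta_\epsilon m^{3/2}/6\to2\Phi^{-1}(\frac{1+\epsilon}2)$.*

**Local Privacy.** Each of $n$ peers holds one sample and sends one message. Its mechanism $W$ must satisfy $W(o|\pi)\le e^{\epsilon_0}W(o|\pi')$ for all $o,\pi,\pi'$, where $0<\epsilon_0\le1$. With *private randomness*, the mechanisms are fixed in advance. With *public randomness*, they may depend on a shared seed. In a *sequentially interactive* protocol, they may also depend on earlier messages. Our lower bounds allow peers to use different mechanisms. Our upper bounds hold even if all peers must use the same one.

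## 4 Non-Private Uniformity Testing

### 4.1 Exact Power with Two or More Samples

Samples from a Mallows model are correlated with the central ranking, and hence with each other. Algorithm 1 adds up these correlations. Its statistic is an increasing affine function of Friedman's [13], and it does not depend on $\beta$.

> **Algorithm 1** Friedman's test
> 1. Input: a level $\alpha$ and samples $\pi_1,\dots,\pi_n$.
> 2. Compute $T=\big(m\binom n2\big)^{-1/2}\sum_{a<b}\langle x(\pi_a),x(\pi_b)\rangle$.
> 3. Reject if $T>q_\alpha$, and accept otherwise.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $m\to\infty$, and let $n=n(m)\ge2$ and $\beta=\beta(m)$ satisfy*
$$\sqrt{\tbinom n2}\;\frac{\beta^2m^{5/2}}{36}\to\lambda\in(0,\infty).$$
*The level of Algorithm 1 tends to $\alpha$, and its worst-case power over $\beta'\ge\beta$ and $\sigma\in\mathbb S_m$ tends to $\Phi(\lambda-q_\alpha)$. Every test of level at most $\alpha+o(1)$ has worst-case power at most $\Phi(\lambda-q_\alpha)+o(1)$.*

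For fixed $\delta$, the smallest $\beta$ detectable from two samples is therefore $(6\sqrt{2q_\delta}+o(1))\,m^{-5/4}$. The two-sample theorem of [10] requires $\beta=\Omega(1/m)$, although the sample size formula of its general algorithm already points to the exponent $5/4$.

The proof is in Appendix B. Its main step shows that the logarithm of the inner product of two Mallows likelihood ratios is, to leading order, an affine function of the Spearman correlation of their centers.

### 4.2 Sample Complexity for All Parameters

The scores $x(\pi)$ are subgaussian under every Mallows model, so the problem resembles testing a mean in dimension $m$. For large $t$, a test based on the Kendall distance gains a further factor $\ln t$.

**Theorem 3.** *For all $m\ge2$, $\beta>0$ and $\delta\le1/3$, the smallest sample size of a $(\beta,\delta)$-test is*
$$\Theta\left(1+\frac{\sqrt{mL}+L}{m\ln(1+m^2\min\{\beta,1\}^2)}\right).$$

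**Corollary 4.** *For $\epsilon\le1/3$, the smallest sample size of an $(\epsilon,\delta)$-tester is $\Theta((\sqrt{mL}+L)/\epsilon^2)$. For fixed $\epsilon\in(0,1)$ and $\delta$, as $m\to\infty$ it equals*
$$(1+o(1))\,\frac{q_\delta}{\Phi^{-1}(\frac{1+\epsilon}2)^2}\sqrt{\frac m2}.$$

Both statements are proved in Appendix C.

## 5 Uniformity Testing with Local Differential Privacy

The normalized score of a typical item has bias of order $\mu$. With public randomness, the peers can agree on a few random items, and each peer can spend its whole privacy budget on one of them. This is optimal.

**Theorem 5.** *With public randomness, the smallest number of peers of an $\epsilon_0$-LDP $(\beta,\delta)$-test is $\Theta(L/(\epsilon_0^2\mu^2))$. The same holds for sequentially interactive protocols.*

Without public randomness, the central ranking can be chosen to cancel the bias of a small fixed set of linear statistics. It cannot also hide the drop in their variances.

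Algorithm 2 uses this as follows. It splits the items into $k$ blocks. Either the block statistics have large means, which takes about $\sqrt k/(\epsilon_0^2\mu^2)$ peers to detect, or they share a second-order shift, which takes about $1/(\epsilon_0^2k\mu^4)$ peers. The two costs balance at $k=\mu^{-4/3}$.

> **Algorithm 2** Block test for $\beta' m\in[\tau,2\tau]$
> 1. Let $k=\lceil\min\{L^{1/3}\tau^{-4/3},\tau^{-2}\}\rceil$. If $k\ge m$, test the means of the $m$ scores $r_i/m$ and stop.
> 2. Fix a partition of the items into blocks $B_1,\dots,B_k$ of sizes $1\le s_b\le2m/k$.
> 3. Each peer draws $B\sim{\rm Bin}(m,1/2)$. It sets $z_j=1$ if $\pi(j)\le B$, and $z_j=-1$ otherwise.
> 4. With $\mathrm i=\sqrt{-1}$, it computes $w_b=\prod_{j\in B_b}(1+\mathrm iz_j/\sqrt{s_b})-1$ and $f=e^{-9/2}\operatorname{Im}\prod_b(1+\mathrm i\operatorname{Re}w_b/\sqrt k)$.
> 5. One group of peers tests the means of the $2k$ statistics $\operatorname{Re}w_b/3$ and $\operatorname{Im}w_b/3$. Another group tests the mean of $f$. Reject if either test rejects.

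Means are tested by randomized response (Claim 10). The full protocol runs Algorithm 2 at dyadic scales $\tau$, together with one test for large $\beta'$.

**Theorem 6.** *With private randomness only, the smallest number of peers of an $\epsilon_0$-LDP $(\beta,\delta)$-test is*
$$\Theta\left(\frac{L+\min\{\sqrt{mL},\ (L/\mu)^{2/3}\}}{\epsilon_0^2\mu^2}\right).$$

Appendix D proves the upper bounds of Theorems 5 and 6, and Appendix E proves the lower bounds. Substituting $\mu\asymp\epsilon/\sqrt m$ gives the rates in Section 1.

## 6 Conclusion and Future Work

We have determined the sample complexity of uniformity testing against Mallows models without privacy, and under local privacy with $\epsilon_0\le1$. We have not treated central differential privacy, where the optimal rate remains to be found. The range $\epsilon_0>1$ and the leading constants in Theorems 5 and 6 are also open.

## A Auxiliary Claims and Proof of Lemma 1

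**A product form.** Let $\Lambda_\sigma=dP_{\beta,\sigma}/dU$. For a set $A$ of items, let $\mathrm{rk}_A(i)$ be the rank of $i$ in the restriction of $\pi$ to $A$. Given a listing $\omega_1,\dots,\omega_m$ of the items, put $A_j=\{\omega_1,\dots,\omega_j\}$ and $V_j=\mathrm{rk}_{A_j}(\omega_j)$. The vector $(V_1,\dots,V_j)$ encodes the restriction to $A_j$ bijectively. Under $U$, the $V_j$ are therefore independent and uniform on $[j]$.

For $\eta\in\{\pm1\}^m$, build the ranking $\sigma(\omega,\eta)$ by placing $\omega_j$ before all of $A_{j-1}$ if $\eta_j=1$, and after all of it otherwise. The item $\omega_j$ then forms $V_j-1$ or $j-V_j$ discordant pairs with $A_{j-1}$, respectively.

For $v\in[j]$, write $y=(j+1)/2-v$, and let $c_j$ be the average of $\cosh(\beta y)$ over $v$. Set $a_j(v)=\sinh(\beta y)/c_j$ and $b_j(v)=\cosh(\beta y)/c_j-1$. Then
$$\Lambda_{\sigma(\omega,\eta)}=\prod_{j=1}^m\big(1+b_j(V_j)+\eta_ja_j(V_j)\big).\tag{1}$$

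Each of $a_j$, $b_j$ and $a_jb_j$ sums to zero over $[j]$. With $\phi=e^{-\beta}$, the $j$th factor is at least $\phi^{j-1}\ge1-j(1-\phi)$ and at most $j(1-\phi)/(1-\phi^j)\le1+j(1-\phi)$. Hence
$$|b_j\pm a_j|\le j\min\{\beta,1\},\qquad {\rm KL}(P_{\beta,\sigma}\|U)\le\ln\mathbb E_U\Lambda_\sigma^2\le D.\tag{2}$$
If $\beta m\le1$, the definitions also give
$$|a_j|\le\beta j,\qquad|b_j|\le(\beta j)^2,\qquad |a_j|/(1+b_j)\le\mu/2.\tag{3}$$

**The cost of a test.** Let $Q_0$ be the law of what a $(\beta,\delta)$-test observes under $U$. Let $Q_1$ be its law under an alternative, possibly drawn from a prior. By data processing, the KL divergence in either direction is at least $(1-2\delta)\ln\frac{1-\delta}\delta\ge L/5$. Thus
$${\rm KL}(Q_0\|Q_1)\ge L/5,\qquad\ln(1+\chi^2(Q_1\|Q_0))\ge{\rm KL}(Q_1\|Q_0)\ge L/5.\tag{4}$$

Call a random vector $\xi$ *$\kappa$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\kappa\|v\|^2/2}$ for all $v$. Let $z^B_i=1$ if $\pi(i)\le B$, and $z_i^B=-1$ otherwise.

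**Claim 7.** *Under $P_{\beta,\sigma}$, the vector $z^B$ has the law of independent signs with means $\tanh(\beta r_i(\sigma)/4)$, conditioned on exactly $B$ of them being positive. Its coordinates have nonpositive pairwise covariances, and $z^B-\mathbb Ez^B$ is $2$-subgaussian.*

*Proof.* Suppose the top $B$ items form the set $S$. The number of discordant pairs between $S$ and its complement is $\sum_{i\in S}\sigma(i)-B(B+1)/2$. Summing over the orders within the two parts gives a factor that depends only on $B$. So $\mathbb P(S)\propto\exp(\beta\sum_{i\in S}r_i(\sigma)/2)$, which is the stated law.

Independent Bernoulli variables conditioned on their sum are negatively associated [16, 8]. That is, increasing functions of disjoint sets of coordinates have nonpositive covariance. If all entries of $v$ have the same sign, this and Hoeffding's lemma give $\mathbb Ee^{\langle v,z^B-\mathbb Ez^B\rangle}\le e^{\|v\|^2/2}$. For general $v$, split it into its positive and negative parts and apply Cauchy–Schwarz. ∎

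**Claim 8.** *Under $P_{\beta,\sigma}$ with $\beta\ge0$, let $\nu=\mathbb Ex(\pi)$. Then $x(\pi)-\nu$ is $6$-subgaussian, and $|\nu_i|\ge c\mu|x_i(\sigma)|$ for all $i$. If $m\to\infty$ and $\beta m\to0$, then $\|\nu\|^2=(1+o(1))\beta^2m^3/36$.*

*Proof.* We have $r=\sum_{B=1}^{m-1}z^B$. By Claim 7 and convexity, $r-\mathbb Er$ is $2(m-1)^2$-subgaussian, which gives the first assertion. The others are trivial for $\beta=0$, so let $\beta>0$.

Let $\psi(g)=g\coth(\beta g/2)$. If $v\in[g]$ has law proportional to $e^{\beta y}$, where $y=(g+1)/2-v$, then $\mathbb E[2y]=\psi(g)-\psi(1)$. This follows by differentiating $\sum_ve^{\beta y}=\sinh(\beta g/2)/\sinh(\beta/2)$ in $\beta$.

The score $r_i$ is the number of items after $i$ minus the number before it. Let $j=\sigma(i)$, and count separately among the last $m+1-j$ and the first $j$ items of $\sigma$. Applying (1) with $\eta\equiv1$ and with $\eta\equiv-1$ gives
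$$\mathbb Er_i=\psi(m+1-j)-\psi(j)=\int_j^{m+1-j}h(\beta g/2)\,dg,\qquad h(u)=\coth u-\frac u{\sinh^2u}.$$
The function $h$ is increasing, since $h'(u)=2(u\coth u-1)/\sinh^2u$. Also $h(u)=2u/3+O(u^3)$ near zero.

The upper half of the interval of integration gives $|\mathbb Er_i|\ge\frac12|r_i(\sigma)|\,h(\beta m/4)\ge c\mu|r_i(\sigma)|$. When $\beta m\to0$, the expansion gives $\mathbb Er_i=(1+O(\mu^2))\,\beta(m+1)r_i(\sigma)/6$. ∎

The next claim is standard.

**Claim 9.** *(a) If $\xi,\xi'\in\mathbb R^d$ are independent and $\kappa$-subgaussian, then $\mathbb Ee^{s\langle\xi,\xi'\rangle}\le e^{d\kappa^2s^2}$ whenever $\kappa|s|\le1/2$.*

*(b) If $X\in\mathbb R^d$ and $X-\mathbb EX$ is $6$-subgaussian, then $O(1+(\sqrt{dL}+L)/\rho^2)$ samples distinguish $\mathbb EX=0$ from $\|\mathbb EX\|\ge\rho$ with error at most $\delta$.*

*Proof.* For an independent standard Gaussian vector $g$,
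$$\mathbb Ee^{s\langle\xi,\xi'\rangle}\le\mathbb Ee^{\kappa s^2\|\xi\|^2/2}=\mathbb Ee^{s\sqrt\kappa\langle g,\xi\rangle}\le\mathbb Ee^{\kappa^2s^2\|g\|^2/2}=(1-\kappa^2s^2)^{-d/2}.$$
This proves (a).

For (b), let $\bar X$ and $\bar X'$ be the means of two batches of $n$ samples. By (a) and Chernoff bounds, with probability at least $1-\delta$,
$$\big|\langle\bar X,\bar X'\rangle-\|\mathbb EX\|^2\big|\le C\|\mathbb EX\|\sqrt{L/n}+C(\sqrt{dL}+L)/n.$$
Reject when $\langle\bar X,\bar X'\rangle>\rho^2/2$. ∎

*Proof of Lemma 1.* Let $S=\frac12\binom m2-d_K(\pi,\sigma)$, so that $\Lambda_\sigma=e^{\beta S}/\mathbb E_Ue^{\beta S}$. The distance $d_{\rm TV}(P_{\beta,\sigma},U)$ equals $\max_s\,[P_{\beta,\sigma}(S\ge s)-U(S\ge s)]$. Each nontrivial tail probability is continuous and strictly increasing in $\beta$, so the distance is too.

Under $U$, $S$ is a sum of independent symmetric terms bounded by $m/2$. Its variance is $v=m(m-1)(2m+5)/72\sim m^3/36$. Thus $S/\sqrt v$ is $C$-subgaussian and converges in law to a standard normal $Z$.

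If $\beta\sqrt v\to\theta$, it follows that $\Lambda_\sigma\Rightarrow e^{\theta Z-\theta^2/2}$, and the distance tends to $2\Phi(\theta/2)-1$. This proves the second assertion. For fixed $m$, the distance tends to $1-1/m!\ge1/2$ as $\beta\to\infty$. Together these facts give $\beta_\epsilon\sqrt v\le C$ for all $m$ and all $\epsilon\le1/3$.

Let $\bar\sigma$ be the reverse of $\sigma$. Then
$$2d_{\rm TV}(P_{\beta,\sigma},U)\ge d_{\rm TV}(P_{\beta,\sigma},P_{\beta,\bar\sigma})=\frac{\mathbb E_U\sinh(\beta|S|)}{\mathbb E_U\cosh(\beta S)}\ge\mathbb E_U\tanh(\beta|S|)\ge c\min\{1,\beta\sqrt v\}.$$
The last two steps use Chebyshev's association inequality and the Paley–Zygmund inequality. Hence $\beta_\epsilon\sqrt v\le C\epsilon$. Conversely, (2) and Pinsker's inequality give $\epsilon\le\beta_\epsilon m^{3/2}$. ∎

## B Proof of Theorem 2

**The power of Algorithm 1.** Let the samples come from $P_{\beta',\sigma}$, for any sequence $\beta'\ge0$. The law of $T$ does not depend on $\sigma$. Write $x(\pi_a)=\nu+\xi_a$ and decompose
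$$T=\lambda'+T_1+T_2,\qquad\lambda'=\sqrt{\tbinom n2/m}\;\|\nu\|^2,$$
where $T_1$ is linear and $T_2$ is bilinear in the $\xi_a$. By Claim 8, $\operatorname{Cov}\xi_a\preceq6I$. Therefore
$$\mathbb ET_1^2\le12(n-1)\|\nu\|^2/m\le C\lambda'/\sqrt m,\qquad\mathbb ET_2^2\le36.$$
If $\lambda'\to\infty$, the power tends to one by Chebyshev's inequality.

Suppose instead that $\lambda'$ is bounded. We show that
$$T-\lambda'\Rightarrow N(0,1).\tag{5}$$
Here $T_1\to0$ in $L^2$. Also $\|\nu\|^2=O(\sqrt m)$, so $\beta'm\to0$ by Claim 8.

Realize $\pi$ as the ranks of a vector $u\in[0,1]^m$ that is uniform given its ranks. By (2), the KL divergence of $u$ from the uniform product measure is at most $m(\beta'm)^2$. Marton's inequality [7, Chapter 8] states that any law can be coupled to a product law on $m$ coordinates with expected Hamming distance at most $\sqrt{m\,{\rm KL}/2}$. So we can couple $u$ to a uniform $u'$ with expected Hamming distance $o(m)$.

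Let $\pi'$ be the ranks of $u'$. Changing one coordinate changes the rank vector by at most $2m$ in $\ell_1$. Since $\|\pi-\pi'\|_\infty\le m$, we get $\mathbb E\|x(\pi)-x(\pi')\|^2=o(m)$.

Put $y_i=\sqrt3(1-2u_i')$. Given $u'_i$, we have $\pi'(i)-1\sim{\rm Bin}(m-1,u_i')$, so $\mathbb E\|x(\pi')-y\|^2=O(1)$. Centering does not increase second moments, so $\mathbb E\|\xi-y\|^2=o(m)$.

Take independent copies $(\xi_a,y_a)$ of this coupling. The differences
$$\langle\xi_a,\xi_b\rangle-\langle y_a,y_b\rangle=\langle\xi_a-y_a,\xi_b\rangle+\langle y_a,\xi_b-y_b\rangle$$
are centered, uncorrelated over pairs $a<b$, and have second moment $o(m)$. Up to $o(1)$ in $L^2$, the term $T_2$ therefore equals
$$m^{-1/2}\sum_{i=1}^m\tbinom n2^{-1/2}\sum_{a<b}y_{ai}y_{bi}.$$
The $m$ summands are i.i.d. with mean zero and variance one. Their fourth moments are bounded uniformly in $n$, because $2\sum_{a<b}y_{ai}y_{bi}=(\sum_ay_{ai})^2-\sum_ay_{ai}^2$. Lyapunov's theorem gives (5).

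Taking $\beta'=0$ gives the level. By Claim 8, $\lambda'\to\lambda$ when $\beta'=\beta$, and $\lambda'\ge\lambda-o(1)$ when $\beta'\ge\beta$ and $\lambda'$ is bounded. Passing to subsequences gives the claimed worst-case power.

**The second moment.** Let $\bar\Lambda=\mathbb E_\sigma\prod_a\Lambda_\sigma(\pi_a)$, with $\sigma$ uniform. We show that $\mathbb E_U\bar\Lambda^2\to e^{\lambda^2}$.

Put $s=\beta^2m^{5/2}/36$. This quantity is bounded, so $\mu\to0$. Fix $\sigma$ and define $H(\sigma')=\ln\mathbb E_U[\Lambda_\sigma\Lambda_{\sigma'}]$. For uniform $\sigma'$,
$$\mathbb Ee^H=1,\qquad\mathbb Ee^{nH}=\mathbb E_U\bar\Lambda^2.\tag{6}$$

Suppose $i$ immediately precedes $j$ in $\sigma'$, and let $\sigma''$ exchange them. Let $\varsigma(\pi)$ be $1$ if $i$ precedes $j$ in $\pi$, and $-1$ otherwise. The function $M=\sqrt{\Lambda_{\sigma'}\Lambda_{\sigma''}}$ is invariant under exchanging $i$ and $j$ in $\pi$. Moreover, $\Lambda_{\sigma'}=Me^{\beta\varsigma/2}$ and $\Lambda_{\sigma''}=Me^{-\beta\varsigma/2}$. For the distribution $Q\propto M\Lambda_\sigma$, this gives
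$$H(\sigma')-H(\sigma'')=2\operatorname{artanh}\big(\tanh(\beta/2)\,\mathbb E_Q\varsigma\big).$$

Let $J$ count the items lying between $i$ and $j$ in both $\pi$ and $\sigma$. Exchanging $i$ and $j$ in $\pi$ adds $\varsigma(\pi)\varsigma(\sigma)(2J+1)$ to $d_K(\pi,\sigma)$. Hence
$$\mathbb E_Q\varsigma=\varsigma(\sigma)\,\mathbb E_Q\tanh\big(\beta(J+\tfrac12)\big).$$
Permuting three given items among their positions changes $Q(\pi)$ by a factor $e^{O(\mu)}$. So any third item lies between $i$ and $j$ with $Q$-probability $1/3+O(\mu)$. We conclude that
$$H(\sigma')-H(\sigma'')=\tfrac{\beta^2}3\big(\sigma(j)-\sigma(i)\big)+O(\beta^2+\beta\mu^2).$$

The main term is exactly the increment of $\frac{\beta^2m(m+1)}{36}\langle x(\sigma),x(\sigma')\rangle$. The error is $o(\beta^2m)$ uniformly.

A function of a uniform ranking that is $a$-Lipschitz for $d_K$ is, after centering, $a^2m^3$-subgaussian. To see this, apply the bounded differences inequality to the coordinates of $u'$, each of which moves the ranking by at most $m$ in $d_K$.

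Apply this fact to $H$ and to the error term. It shows that $X=(H-\mathbb EH)/s$ is $C$-subgaussian and differs from $\langle x(\sigma),x(\sigma')\rangle/\sqrt m$ by $o(1)$ in $L^2$. By (5) with $n=2$ and $\beta'=0$, we get $X\Rightarrow N(0,1)$.

Thus $\Psi(u)=\ln\mathbb Ee^{uX}$ satisfies $0\le\Psi(u)\le Cu^2$ and tends to $u^2/2$ locally uniformly. By (6),
$$\ln\mathbb E_U\bar\Lambda^2=\Psi(ns)-n\Psi(s).$$
Along a subsequence with $n$ constant, this is $\binom n2s^2+o(1)$. Along a subsequence with $n\to\infty$, we have $ns\to\sqrt2\lambda$ and $n\Psi(s)\le Cns^2\to0$. In both cases the limit is $\lambda^2$.

**Optimality.** Let $\ell(u)=e^{\lambda u-\lambda^2/2}$ and $\ell_A=\min\{\ell,A\}$, and let $Z$ be standard normal. By (5) under both hypotheses,
$$\mathbb E_U(\bar\Lambda-\ell_A(T))^2\to e^{\lambda^2}-2\mathbb E\ell_A(Z+\lambda)+\mathbb E\ell_A(Z)^2=\mathbb E(\ell(Z)-\ell_A(Z))^2.$$
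Letting $A\to\infty$ shows that $\bar\Lambda\Rightarrow\ell(Z)$ under $U$. Also, $\bar\Lambda$ is uniformly integrable.

Let $h=\ell(q_\alpha)$. A test $\varphi$ of level at most $\alpha+o(1)$ has average power
$$\mathbb E_U[\varphi\bar\Lambda]\le h\,\mathbb E_U\varphi+\mathbb E_U(\bar\Lambda-h)_+\le h\alpha+\mathbb E(\ell(Z)-h)_++o(1)=\Phi(\lambda-q_\alpha)+o(1).\qquad∎$$

## C Proofs of Theorem 3 and Corollary 4

**Upper bound.** Let $t_0$ be a large constant. By Claims 8 and 9, $O(1+(\sqrt{mL}+L)/(m\mu^2))$ samples suffice. If $t\le t_0$, then $D\le t_0^2m\mu^2$, and we are done.

If $t>t_0$, take two samples and reject when $d_K(\pi_1,\pi_2)\le d_0:=m^2/\sqrt t$. This is the two-sample statistic of [10] with a different threshold. Since $d_0\ge m$, counting the vectors $(V_j)$ bounds the null error by
$$\binom{\lfloor d_0\rfloor+m}m\Big/m!\le(2e^2/\sqrt t)^m.$$

Under an alternative,
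$$\mathbb Ee^{\beta'd_K(\pi,\sigma)/2}=\prod_{j=1}^m\frac{1+e^{-\beta'/2}}{1+e^{-\beta'j/2}}\le2^m.$$
By the triangle inequality and Markov's inequality, the error is at most $2^{m+1}e^{-\beta'd_0/4}\le2^{m+1}e^{-m\sqrt t/4}$.

For large $t_0$, both errors are at most $t^{-m/4}$. The majority of $k$ repetitions errs with probability at most $(4t^{-m/4})^{k/2}\le t^{-mk/16}$. So $k=O(1+L/D)$ suffices.

**Lower bound.** At least one sample is needed, and (2) and (4) give $n\ge L/(5D)$. If $\beta m>1$, this suffices, because $\sqrt{mL}\le m+L\le2D+L$.

If $\beta m\le1$, fix $\omega$ and draw $\eta$ uniformly. By (1) and (3), the resulting mixture satisfies
$$1+\chi^2=\prod_j\frac12\sum_\pm\big(1+\mathbb E_Ub_j^2\pm\mathbb E_Ua_j^2\big)^n\le\big(e^{n\mu^4}\cosh(n\mu^2)\big)^m\le e^{2mn^2\mu^4}.$$
Now (4) gives $n\ge c\sqrt{mL}/(m\mu^2)$, and $D\ge m\mu^2/2$ in this range. ∎

**The corollary.** The first statement follows from Theorem 3 and Lemma 1, since $D\asymp\epsilon^2$.

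For the second, let $\theta=2\Phi^{-1}(\frac{1+\epsilon}2)$ and $n\sim a\sqrt m$. Theorem 2 applies with $\lambda=a\theta^2/\sqrt2$. For large $m$, a tester exists if $\lambda>2q_\delta$, by taking $\alpha$ slightly below $\delta$. No tester exists if $\lambda<2q_\delta$. ∎

## D Proofs of the Upper Bounds in Theorems 5 and 6

**Claim 10.** *Let $f_1,\dots,f_k$ be statistics of $\pi$ with values in $[-1,1]$, possibly privately randomized, and suppose $k\Delta^2=O(1)$. There is an $\epsilon_0$-LDP protocol with private randomness and $O((\sqrt{kL}+L)/(\epsilon_0^2\Delta^2))$ peers that, with error at most $\delta$, accepts $U$ and rejects every $P$ satisfying*
$$\frac1k\sum_b(\mathbb E_Pf_b-\mathbb E_Uf_b)^2\ge\Delta^2.$$

*Proof.* Assign $\lceil C(\sqrt{kL}+L)/(k\epsilon_0^2\Delta^2)\rceil$ peers to each $b$. Each of them sends a random sign with conditional mean $\tanh(\epsilon_0/2)f_b$, which is $\epsilon_0$-LDP.

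One message for each $b$ forms a vector of independent signs. Subtract its null mean and apply Claim 9(b) with $\rho^2=k\Delta^2\tanh^2(\epsilon_0/2)$. ∎

All our protocols are combinations of Claim 10, and they can be run with a common mechanism. For large $C$, each quota in the proof is at least $\sqrt k+L\ge\ln(k/\delta)$. Take eight times as many peers in total. Each picks and announces a role with probability proportional to its quota. By a Chernoff bound, a quota $n_0$ is left unfilled with probability at most $e^{-n_0}$. This at most doubles the error allowance of each application.

By Claim 8, the *direct test*, which applies Claim 10 to the $m$ statistics $r_i/m$, works with $\Delta=c\mu$ whenever $m\mu^2=O(1)$. This proves the upper bound of Theorem 6 for bounded $m$. From now on, $m$ exceeds a large constant.

**Claim 11.** *There is a constant $\tau_0\in(0,1)$ such that, for $\tau\le\tau_0$, Algorithm 2 distinguishes $U$ from all $P_{\beta',\sigma}$ with $\beta'm\in[\tau,2\tau]$, with error at most $\delta$. It uses*
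$$O\big(\epsilon_0^{-2}\tau^{-2}(L+\min\{\sqrt{mL},(L/\tau)^{2/3}\})\big)\ \text{peers}.$$

*Proof.* We have $\tau^{-4/3}\le k\le2\tau^{-2}$ and $\sqrt{kL}\le2(L/\tau)^{2/3}$. If $k\ge m$, the direct test meets the bound. Suppose $k<m$.

*Reduction to independent signs.* Under $U$, the vector $z$ is uniform on $\{\pm1\}^m$, so $w_b$ and $f$ have mean zero. Also $|w_b|\le\sqrt e+1\le3$, and hence $|f|\le1$.

Under the alternative, let $\Pi$ be the product law with means $\vartheta_j=\tanh(\beta'r_j(\sigma)/4)$. These satisfy $|\vartheta_j|\le\tau/2$ and $\sum_j\vartheta_j^2\ge cm\tau^2$.

By Claim 7, the true law of $z$ agrees with $\Pi$ conditionally on the number of positive signs. Their total variation distance is thus the distance between ${\rm Bin}(m,1/2)$ and the law of that number under $\Pi$.

Write $e_d$ for the elementary symmetric polynomials. Averaging the density $\prod_j(1+\vartheta_jz_j)$ over permutations of the coordinates gives $\sum_de_d(\vartheta)e_d(z)/\binom md$. The $\chi^2$-divergence of the latter law from the binomial is therefore $\sum_{d\ge1}e_d(\vartheta)^2/\binom md$.

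The nonzero $\vartheta_j$ occur in opposite pairs. So the odd terms vanish, and $|e_{2d}(\vartheta)|\le\binom{\lfloor m/2\rfloor}d(\tau/2)^{2d}$. Since $\binom{\lfloor m/2\rfloor}d^2\le\binom m{2d}$, the divergence is at most $\sum_{d\ge1}(\tau/2)^{4d}\le\tau^4$. Replacing the true law by $\Pi$ thus changes the mean of each tested statistic by at most $\tau^2$.

*Two cases.* Let $d_b=\mathbb E_\Pi w_b$. Then
$$g_b:=2\operatorname{Re}d_b+|d_b|^2=|1+d_b|^2-1=\prod_{j\in B_b}(1+\vartheta_j^2/s_b)-1\ge0.$$
The sum $g=\sum_bg_b$ satisfies $ck\tau^2\le g\le k\tau^2$, whatever $\sigma$ is.

Suppose first that $\sum_b|d_b|^2\ge g/2$. The true means of the $2k$ block statistics then have root mean square at least $c\tau-\tau^2\ge c\tau/2$. Claim 10 detects this with $O((\sqrt{kL}+L)/(\epsilon_0^2\tau^2))$ peers.

Otherwise, $\sum_b\operatorname{Re}d_b\ge g/4$ and $\sum_b|\operatorname{Re}d_b|\le g$. Put $A=g/\sqrt k\le2\tau$. The blocks are independent under $\Pi$, so
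$$e^{9/2}\,\mathbb E_\Pi f=\operatorname{Im}\prod_b\Big(1+\frac{\mathrm i\operatorname{Re}d_b}{\sqrt k}\Big)\ge\frac A4-\sum_{d\ge3}\frac{A^d}{d!}\ge\frac A5\ge c\sqrt k\,\tau^2.$$
For small $\tau_0$, the value $k\ge\tau_0^{-4/3}$ is large enough to absorb the error $\tau^2$. Claim 10, applied to $f$ alone, detects this case with $O(L/(\epsilon_0^2k\tau^4))$ peers. Finally, our choice of $k$ gives $L/(k\tau^2)\le\sqrt{kL}+L$. ∎

**Claim 12.** *With private randomness, $O(L/\epsilon_0^2)$ peers distinguish $U$ from all $P_{\beta',\sigma}$ with $\beta'm\ge\tau_0$, with error at most $\delta$.*

*Proof.* Let $B=\lfloor m/2\rfloor$ and $z=z^B$. If $\sigma(j)-\sigma(i)=B$, Claim 7 gives
$$\mathbb Ez_i-\mathbb Ez_j=(1-\mathbb E[z_iz_j])\tanh(\beta'B/2)\ge(1-\mathbb Ez_i\,\mathbb Ez_j)\tanh(\beta'B/2).$$
Hence $\max\{|\mathbb Ez_i|,|\mathbb Ez_j|\}\ge\frac38\tanh(\beta'B/2)$. There are $B$ disjoint such pairs. So $\sum_i\operatorname{Var}z_i\le(1-c_0)m$ for a constant $c_0>0$.

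Fix a large constant $k$ and a partition into $k$ blocks of sizes $1\le s_b\le2m/k$. Put $Y_b=s_b^{-1/2}\sum_{i\in B_b}z_i$. Covariances are nonpositive, so under the alternative some $b$ has $\operatorname{Var}Y_b\le1-c_0$.

Under $U$, the hypergeometric variance formula gives $\operatorname{Var}Y_b\ge(1-m^{-2})(1-2/k)\ge1-c_0/2$. The fourth central moment of $Y_b$ is bounded, by Claim 7.

For an independent copy $Y'_b$, we have $|\mathbb Ee^{\mathrm iuY_b}|^2=\mathbb E\cos(u(Y_b-Y_b'))$. This is at least $1-(1-c_0)u^2$ under the alternative, and at most $1-(1-c_0/2)u^2+Cu^4$ under $U$. For a small constant $u$, the mean of one of the $2k$ statistics $\cos(uY_b)$, $\sin(uY_b)$ therefore shifts by a constant. Apply Claim 10. ∎

**Theorem 6.** Run Claim 11 at each scale $\tau=2^j\mu\le\tau_0$, $j\ge0$, with error $2^{-j-2}\delta$. Run Claim 12 with error $\delta/2$. Use separate peers for each test, and reject if any test rejects.

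These tests cover every $\beta'\ge\beta$. Scale $j$ costs at most $C(j+3)4^{-j}$ times the claimed bound, and these factors have a bounded sum. ∎

**Theorem 5.** If $L\ge\mu^{-2}$, then $(L/\mu)^{2/3}\le L$, and the preceding protocol suffices.

Otherwise, publicly draw $k=\lceil CL\rceil$ independent uniform items. At least half of all items have $|r_i(\sigma)|\ge m/4$. With probability at least $1-\delta/2$, so do a quarter of the drawn items. By Claim 8, we can then apply Claim 10 to the scores $r_i/m$ of the drawn items, with $\Delta=c\mu$ and error $\delta/2$. ∎

## E Proofs of the Lower Bounds in Theorems 5 and 6

For a mechanism $W$, put $Q(o)=\mathbb E_UW(o|\pi)$ and $f_o(\pi)=W(o|\pi)/Q(o)-1$. Then $\mathbb E_Uf_o=0$, $\sum_oQ(o)f_o=0$ and $|f_o|\le2\epsilon_0$. For uncountable message sets, use densities and replace sums by integrals. We write $P_\sigma f$ for the mean of $f$ under $P_{\beta,\sigma}$.

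**Claim 13.** *Suppose the restriction of $\pi$ to a set $A$ of $j$ items is uniform. Let the real random variables $w_l$ be orthogonal, have second moments at most $1$, and be jointly independent of this restriction. If $h:[j]\to[-M,M]$ sums to zero and the random vector $F$ satisfies $\|F\|^2\le N$, then*
$$\sum_l\sum_{i\in A}\big\|\mathbb E[Fw_l\,h(\mathrm{rk}_A(i))]\big\|^2\le2M^2N.$$

*Proof.* The case $j=1$ is trivial. Otherwise, the variables $h(\mathrm{rk}_A(i))$ are exchangeable and sum to zero. Their Gram matrix therefore has norm at most $M^2j/(j-1)\le2M^2$. By independence, the same bound holds for their products with the $w_l$. Apply Bessel's inequality to each coordinate of $F$. ∎

### E.1 Sequentially Interactive Protocols

For $j=m,\dots,1$, choose $\omega_j$ uniformly from the set $A_j$ of remaining items, and choose $\eta_j$ uniformly. Let $\sigma=\sigma(\omega,\eta)$. For a function $f$ with $\mathbb E_Uf=0$, set
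$$M_j=\mathbb E_U\Big[f\prod_{l>j}\big(1+b_l(V_l)+\eta_la_l(V_l)\big)\Big].$$
Then $M_m=0$ and $M_0=P_\sigma f$.

Given the earlier choices, the increment $M_{j-1}-M_j$ has mean zero, because $b_j\pm a_j$ sums to zero. By (2) and Claim 13, its second moment is at most $2\beta^2j\|f\|_\infty^2$. Summing over $j$, and using the trivial bound when $\beta m>1$, gives
$$\mathbb E_\sigma(P_\sigma f)^2\le2\mu^2\|f\|_\infty^2.$$

Under $P_{\beta,\sigma}$, the output of $W$ has law $Q_\sigma(o)=Q(o)(1+P_\sigma f_o)\ge Q(o)/e$. Bounding KL by $\chi^2$,
$$\mathbb E_\sigma{\rm KL}(Q\|Q_\sigma)\le e\sum_oQ(o)\,\mathbb E_\sigma(P_\sigma f_o)^2\le8e\,\epsilon_0^2\mu^2.$$

Apply the chain rule to the KL divergence between transcripts, with the null law as the first argument. The seed and the history are then averaged under a law that does not depend on $\sigma$. So the average divergence is at most $8en\epsilon_0^2\mu^2$. By (4), $n\ge cL/(\epsilon_0^2\mu^2)$. ∎

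### E.2 Private Randomness

If $L\ge\min\{m,\mu^{-2}\}$, the minimum in Theorem 6 is at most $L$, and E.1 suffices. So assume $L<\min\{m,\mu^{-2}\}$. In particular, $\mu=\beta m<1$. Set
$$K=\lfloor\min\{m,L^{1/3}\mu^{-4/3}\}\rfloor,\qquad N=4n\epsilon_0^2.$$
Then $L/2\le K\le\min\{m,\mu^{-2}\}$. It remains to show that $N\ge c\sqrt{KL}/\mu^2$.

Let $F(\pi)$ be the vector of all values $\sqrt{Q(o)}f_o(\pi)$, over all peers and their messages. Then $\|F\|^2\le N$ and $\mathbb E_UF=0$. Since $F$ takes finitely many values, we may work in finite dimension.

Put $G(\sigma)=P_\sigma F$, and let $G^{(a)}$ be the part belonging to peer $a$. For independent $\sigma,\sigma'$ from any prior, the mixture of transcripts satisfies
$$1+\chi^2=\mathbb E\prod_a\big(1+\langle G^{(a)}(\sigma),G^{(a)}(\sigma')\rangle\big)\le\mathbb Ee^{\langle G(\sigma),G(\sigma')\rangle},\tag{7}$$
because each factor is nonnegative.

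We choose the prior in two steps, first the listing $\omega$ and then the law of $\eta$. Write $\eta^S=\prod_{j\in S}\eta_j$ and expand $G(\sigma(\omega,\eta))=\sum_{S\subseteq[m]}G_S\eta^S$.

**Claim 14.** *There is a listing $\omega$ for which*
$$\|G_\emptyset\|^2\le24N\mu^4K,\qquad\max_j\|G_{\{j\}}\|^2\le\frac{56N\mu^2}K,\qquad\sum_S(2/\mu)^{2|S|}\|G_S\|^2\le N.$$

*Proof.* Let $E_j$ denote expectation over $\pi$ with density $\prod_{l>j}(1+b_l(V_l))$ relative to $U$. It depends only on $\omega_{j+1},\dots,\omega_m$. Under it, the $V_l$ remain independent and the restriction to $A_j$ remains uniform.

Put $u_l=a_l(V_l)/(1+b_l(V_l))$. By (1), $G_S=E_0[F\prod_{l\in S}u_l]$. The $u_l$ are independent, centered and bounded by $\mu/2$. Bessel's inequality gives the third bound for every $\omega$.

We now choose $\omega_m,\dots,\omega_1$ in turn. At step $j$, define for each $i\in A_j$
$$\alpha_{j,i}=E_j[Fa_j(\mathrm{rk}_{A_j}(i))],\qquad\zeta_{j,i}=\big(E_j[Fw_l\,b_j(\mathrm{rk}_{A_j}(i))]\big)_{l=0}^m.$$
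Here $w_0=1$, $w_l=0$ for $1\le l\le j$, and $w_l=u_l/\mu$ for $l>j$. Since $b_j$ sums to zero, $\sum_i\zeta_{j,i}=0$. By (3) and Claim 13,
$$\sum_i\|\alpha_{j,i}\|^2\le2N(\beta j)^2,\qquad\sum_i\|\zeta_{j,i}\|^2\le2N(\beta j)^4.$$

For this step only, exclude the $k_j=\min\{K,\lfloor j/2\rfloor\}$ items with the largest $\|\alpha_{j,i}\|$. Choose $\omega_j$ uniformly from the rest. Since $K\le m$,
$$\|\alpha_{j,\omega_j}\|^2\le\frac{2N(\beta j)^2}{k_j+1}\le\frac{4N\mu^2}K.$$

The sum of $\zeta_{j,i}$ over the eligible items is minus the sum over the excluded ones. By Cauchy–Schwarz, the conditional mean of $\zeta_{j,\omega_j}$ has norm at most $2\sqrt{2NK}\beta^2j$. Its conditional second moment is at most $4N\beta^4j^3$.

Split $Z=\sum_j\zeta_{j,\omega_j}$ into the sum of its conditional means and a martingale. This gives
$$\mathbb E\|Z\|^2\le16NK\mu^4+8N\mu^4\le24NK\mu^4.$$
Fix an outcome $\omega$ with $\|Z\|^2\le24NK\mu^4$, and write $Z=(Z_0,\dots,Z_m)$.

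For every $X$, we have $E_{j-1}X-E_jX=E_j[Xb_j(V_j)]$. Also $E_mF=0$ and $E_{l-1}[Fu_l]=\alpha_{l,\omega_l}$. Telescoping yields
$$G_\emptyset=Z_0,\qquad G_{\{l\}}=\alpha_{l,\omega_l}+\mu Z_l.$$
The first bound follows. For the second, $\|G_{\{l\}}\|^2\le8N\mu^2/K+48NK\mu^6$, and $K^2\mu^4\le1$. ∎

Next we choose signs that balance the linear part of $G$ while keeping the other terms small. We use [5, Theorem 1.3]: for any vectors $v_b$ of norm at most one, there are random signs $\gamma_b$ such that $\sum_b\gamma_bv_b$ is $40$-subgaussian in our normalization.

**Claim 15.** *Let $s>0$, and let $g_1,\dots,g_m$ satisfy $\max_j\|g_j\|^2\le s$ and $\sum_j\|g_j\|^2\le Ks$. Let $R(\eta)=\sum_SR_S\eta^S$ be vector valued. There is a law of $\eta$ under which $Y=\sum_j\eta_jg_j$ lies in a fixed subspace of dimension at most $K$, $Y$ is $Cs$-subgaussian, and*
$$\mathbb E\|R(\eta)\|^2\le C\sum_S(2\sqrt K)^{|S|}\|R_S\|^2.$$

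*Proof.* Distribute the indices among $K$ blocks, always adding to the block with the smallest current sum of $\|g_j\|^2$. Each final sum is at most $2s$.

Independently for each block $B_b$, draw uniform signs $(\xi_j)_{j\in B_b}$, conditioned on $h_b=\sum_{j\in B_b}\xi_jg_j$ satisfying $\|h_b\|^2\le4s$. By Markov's inequality, this law has density at most $2$ relative to the uniform one. It is invariant under flipping all signs in the block.

Given $\xi$, apply [5] to the vectors $(h_b/\sqrt{8s},\,\mathbf e_b/\sqrt2)$, where $\mathbf e_b$ is the $b$th basis vector of $\mathbb R^K$. Set $\eta_j=\xi_j\gamma_b$ for $j\in B_b$. Given $\xi$, the vector $Y=\sum_b\gamma_bh_b$ is $320s$-subgaussian and lies in the span of the $h_b$. The vector $\gamma$ is $80$-subgaussian.

Let ${\rm odd}(S)$ be the set of blocks that meet $S$ in an odd number of indices. Then
$$R=\sum_{J\subseteq[K]}H_J\gamma^J,\qquad H_J=\sum_{S:\,{\rm odd}(S)=J}R_S\xi^S.$$
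Given $\xi$, the Gram matrix of the functions $K^{-|J|/4}\gamma^J$ has squared Frobenius norm
$$\mathbb E\prod_b\big(1+\gamma_b\gamma_b'/\sqrt K\big)^2\le\mathbb Ee^{2\langle\gamma,\gamma'\rangle/\sqrt K}\le C,$$
where $\gamma'$ is an independent copy of $\gamma$. Its operator norm is thus bounded, and
$$\mathbb E\big[\|R\|^2\,\big|\,\xi\big]\le C\sum_JK^{|J|/2}\|H_J\|^2.\tag{8}$$

It remains to average over $\xi$. Split a function $p$ of the signs in one block into its constant, odd and nonconstant even parts $p_0,p_1,p_2$. The symmetry and the density bound give
$$\mathbb Ep^2=\mathbb Ep_1^2+\mathbb E(p_0+p_2)^2\le(1+1/K)p_0^2+2\|p_1\|_2^2+2(K+1)\|p_2\|_2^2,$$
where the norms refer to uniform signs.

So the Gram matrix of the monomials of one block is dominated, in the semidefinite order, by a diagonal matrix. Its entries are $1+1/K$ in degree zero, $2$ in odd degree, and $4K$ in positive even degree. Since the blocks are independent, this domination tensorizes.

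The factor $K^{|J|/2}$ in (8) contributes a further $\sqrt K$ for each odd block. A block that meets $S$ in $d\ge1$ indices thus contributes at most $(2\sqrt K)^d$ to the weight of $\|R_S\|^2$. The blocks that miss $S$ contribute at most $e$ in total. The required bound therefore holds on average over $\xi$. Fix a value of $\xi$ for which it holds. ∎

**Completing the proof.** Suppose that $N\le c_1\sqrt{KL}/\mu^2$ for a small constant $c_1$. Take $\omega$ from Claim 14. Apply Claim 15 with $g_j=G_{\{j\}}$, $s=56N\mu^2/K$ and $R=G-Y$. Its hypotheses follow from the last two bounds of Claim 14.

Since $\sqrt K\mu^2\le1$, the first and third bounds of Claim 14 give $\mathbb E\|R\|^2\le CN\mu^4K$. By Markov's inequality, the event $\mathcal E=\{\|R\|\le\rho\}$ has probability at least $0.99$, where $\rho^2=100CN\mu^4K$.

The vector $Y$ is $\kappa$-subgaussian with $\kappa=CN\mu^2/K$. Since $L\le2K$, we have $\kappa\le1/6$ for small $c_1$.

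Our prior is the law of $\sigma(\omega,\eta)$ conditioned on $\mathcal E$. Let primes denote an independent copy, and take the expectations below before conditioning. By (7), Hölder's inequality and Claim 9(a),
$$1+\chi^2\le\frac{e^{\rho^2}}{0.99^2}\Big(\mathbb Ee^{3\langle Y,Y'\rangle}\Big)^{1/3}\Big(\mathbb E\big[\mathbf 1_{\mathcal E'}e^{3\langle Y,R'\rangle}\big]\Big)^{2/3}\le\frac{\exp(\rho^2+3K\kappa^2+3\kappa\rho^2)}{0.99^2}.$$

Together with (4) and $L>1$, this gives
$$\frac L{10}\le C\Big(N\mu^4K+\frac{N^2\mu^4}K\Big)\le C\big(c_1\mu^2K^{3/2}\sqrt L+c_1^2L\big)\le C(c_1+c_1^2)L,$$
where the last step uses $K\le L^{1/3}\mu^{-4/3}$. For small $c_1$, this is a contradiction. Hence
$$n\ge\frac{c\sqrt{KL}}{\epsilon_0^2\mu^2}\ge\frac{c\,\min\{\sqrt{mL},(L/\mu)^{2/3}\}}{2\epsilon_0^2\mu^2}.$$
Combined with E.1, this proves the lower bound of Theorem 6. ∎
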